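\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf Sample-Size Thresholds for Label Recovery\\ in Binomial Logistic Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recoverability $R$ of a mixture is the information that an observation carries about its own label when the parameter is known. We determine how many unlabeled observations are needed to extract this information. For $K$ binomial logistic components that merge in any fixed shape, the necessary and sufficient sample size is of order $R^{-\nu}$, whereas detection requires only $R^{-2}$. The exponent $\nu$ is a rational number between $4$ and $2K$ that depends on neither the design nor the number of trials, and we compute it for almost every shape. Maximum likelihood attains the threshold, and so does a certificate of label quality that is valid in finite samples. For two components we find the exact constant, and show that the minimax excess misclassification risk is $n^{-1/8}$. This rate becomes $n^{-1/(4K)}$ for $K$ components with comparable gaps. Finally, an entropy-penalized BIC avoids reporting misleading two-component labels if and only if its penalty weight is of larger order than $n^{-1/2}$. All results also hold for Gaussian location mixtures.
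\end{abstract}

\section{Introduction}

Mixtures of logistic regressions are often fitted in order to say which latent class each unit belongs to. Their identifiability and estimation have received much attention (Do et al., 2022; Li et al., 2026), but a good fit does not by itself make the labels useful. Hayashida and Sugasawa (2026) made this precise for two components at a small separation $\rho$. The evidence per observation for a second component, the detectability $D_m^*$, is of order $\rho^4$. The mutual information between an observation and its label, the recoverability $R_m^*$, is of order $\rho^2$. Since only the former accumulates, they concluded that the sample size $n$ sets a threshold for detection and none for recovery. They proposed a recoverability-aware BIC (RA-BIC) whose entropy weight $\sqrt{\log n/n}$ was a design choice, and they observed in simulations that the maximum likelihood estimator (MLE) gives overconfident labels. The selection boundary and the case of more than two components were left open. However, $R_m^*$ describes an oracle who knows the parameter. What matters in practice is how much of it can be obtained from the data.

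Neighboring questions have been studied from two sides. For parameters, the minimax rate for a $K$-atom mixing measure is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). Nguyen et al.\ (2026a,b) obtain separation-dependent rates for Gaussian mixtures and relate the local order of recovery to the Jacobian of a moment map. A similar principle governs orbit recovery (Bandeira et al., 2023). For labels, sharp misclassification rates are known when the signal diverges (Ndaoud, 2022; Chen and Yang, 2026). For the balanced symmetric Gaussian mixture, the excess risk in fixed dimension is at most $n^{-1/4}$ up to logarithms (see \c{T}ifrea et al., 2023). Gassiat et al.\ (2023) analyze the Bayes risk of clustering. Yamazaki (2014, 2016) expands the Kullback--Leibler error of estimated label probabilities at a fixed parameter. None of these results gives the sample size needed to learn the labels of merging components with unknown weights.

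We show that this sample size is $(R_m^*)^{-\nu}$, where $\nu\in[4,2K]$ is determined by the shape of the configuration. It equals $4$ for a simplex and $2K$ for points on a line. For almost every shape it is one more than the degree needed to interpolate values and gradients at the $K$ points. It need not be an integer. The reason for the extra power is that the true label probabilities vary across observations only by $O(\rho)$. An error of order $\rho$ in the weights therefore costs as much as all the information in the observation, although it is negligible for parameter estimation. With two components, detection starts at $\rho\asymp n^{-1/4}$, the weights become estimable at $n^{-1/6}$, and the labels become learnable only at $n^{-1/8}$.

The same threshold governs hard classification and model selection. In particular, the rate chosen for RA-BIC turns out to be the smallest safe one, up to its logarithmic factor.

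Section~\ref{sec:threshold} establishes the threshold, the exponent, the two-component constant and the misclassification rate. Section~\ref{sec:inference} treats certification and RA-BIC, and Section~\ref{sec:end} discusses the scope of the results. The Supplementary Material contains all proofs.

\section{Label Regret and Recovery Threshold}\label{sec:threshold}

\subsection{Model and notation}

Fix $K\ge2$, $m\ge1$ and $p\ge1$, and let $\psi(t)=1/(1+e^{-t})$. The label $Z$ is independent of $X\in\R^p$, with $\Pr(Z=k)=\pi_k$, and
\[
Y\mid Z=k,\,X=x\ \sim\ \mathrm{Bin}\bigl(m,\psi(x^\top\beta_k)\bigr).
\]
We observe $n$ independent copies of $W=(X,Y)$, whose law is $P_\theta$ for $\theta=(\pi,\beta_1,\dots,\beta_K)$. Write $f_\beta(w)$ for the binomial probability of $y$ given $x$, $f_\theta=\sum_k\pi_kf_{\beta_k}$ for the mixture, and $\tau_{\theta,k}=\pi_kf_{\beta_k}/f_\theta$ for the posterior label probabilities. The following conditions are assumed throughout.

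\begin{itemize}
\item[(A1)] The parameter set $\Theta$ is given by $\pi_k\ge\varepsilon$ and $\beta_k\in\cB$. Here $0<\varepsilon<1/K$, and $\cB$ is compact and convex with nonempty interior.
\item[(A2)] $X=(1,\tilde X^\top)^\top$, the vector $\tilde X$ has a Lebesgue density if $p\ge2$, and $\E e^{t\|X\|}<\infty$ for all $t$.
\item[(A3)] Either $m\ge2K-1$, or every $\beta\in\cB$ has at least one nonzero slope.
\end{itemize}

Gaussian covariates are allowed, and the second alternative in (A3) covers binary responses for every $K$. Let $\ell_n$ be the log-likelihood and $\widehat\theta$ a maximizer over $\Theta$. Detectability and recoverability are
\[
D_m^*(\theta)=\inf_{\beta\in\cB}\KL(P_\theta\|P_\beta),\qquad
R_m^*(\theta)=I_\theta(Z;Y\mid X)=\E_\theta\KL\bigl(\tau_\theta(W)\|\pi\bigr),
\]
where $P_\beta$ is the one-component law. With $\diam(\theta)=\max_{k,l}\|\beta_k-\beta_l\|$, they are of orders $\diam(\theta)^4$ and $\diam(\theta)^2$ uniformly on $\Theta$ (Lemmas~\ref{lem:kl} and~\ref{lem:label}).

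\subsection{Label regret and the recovery exponent}

A \emph{label rule} $t$ assigns a probability vector $t(w)$ to each observation. Its \emph{regret} is
\[
L(t,\theta)=\min_\sigma\ \E_\theta\sum_{k=1}^K\tau_{\theta,k}(W)\log\frac{\tau_{\theta,k}(W)}{t_{\sigma(k)}(W)},
\]
where $\sigma$ ranges over permutations and $W$ is a new observation. This is a permutation-invariant form of the error used by Yamazaki (2014). If $h$ denotes entropy, the expected logarithmic loss of the best relabeling of $t$ is
\[
h(\pi)-\{R_m^*(\theta)-L(t,\theta)\}.
\]
Thus $L/R_m^*$ is the fraction of the label information that the rule loses. When it exceeds one, the rule predicts worse than the true class proportions. A \emph{learned rule} $\widehat t$ is any rule computed from the sample.

A \emph{shape} is $\gamma=(\pi,v_1,\dots,v_K)$ with weights $\pi_k>\varepsilon$ and distinct points $v_k\in\R^p$. For a fixed interior point $\beta_0$ of $\cB$, we study
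\[
\theta_\rho=(\pi,\beta_0+\rho v_1,\dots,\beta_0+\rho v_K),\qquad \rho\to0 .
\]
Let $\Gamma$ be the set of all $\gamma'=(\pi',v')$ with weights $\pi'_k\ge\varepsilon$ and arbitrary points, and let $M_j(\gamma')=\sum_k\pi'_k(v'_k)^{\otimes j}$. For $a>0$ and $0<\rho\le1$, put
\begin{align*}
\delta_\rho(\gamma,\gamma')&=\max_{1\le j\le2K}\rho^j\|M_j(\gamma)-M_j(\gamma')\|,\\
d_\rho(\gamma,\gamma')&=\min_\sigma\max_k\bigl\{|\pi_k-\pi'_{\sigma(k)}|+\rho\|v_k-v'_{\sigma(k)}\|\bigr\},\\
\omega(a,\rho)&=\inf\{\delta_\rho(\gamma,\gamma'):\gamma'\in\Gamma,\ d_\rho(\gamma,\gamma')\ge a\rho\}.
\end{align*}
The function $\omega$ is an inverse modulus of continuity in the sense of Donoho and Liu (1991). It measures how little the moments can move while the parameter moves by a multiple of the separation.

\begin{proposition}\label{prop:exponent}
For every shape there is a rational number $\nu=\nu(\gamma)$ such that, for each sufficiently small $a>0$, $\omega(a,\rho)\asymp\rho^\nu$ as $\rho\to0$.
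\end{proposition}

We call $\nu$ the \emph{recovery exponent}. Its definition involves only $\gamma$ and $\varepsilon$.

\subsection{The threshold and the value of the exponent}

\begin{theorem}[Recovery threshold]\label{thm:threshold}
Fix a shape and write $R=R_m^*(\theta_\rho)$. The following statements hold for all $n$ and all sufficiently small $\rho$, with constants that depend on neither.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is $C$ such that
\[
\Pr_{\theta_\rho}\{L(\tau_{\widehat\theta},\theta_\rho)>\eta R\}\le\frac{C}{nR^\nu}.
\]
\item[(ii)] There are $\eta_0,C>0$ and $\theta'_\rho\in\Theta$ with $R_m^*(\theta'_\rho)\asymp R$ such that every learned rule satisfies
\[
\sum_{\theta\in\{\theta_\rho,\theta'_\rho\}}\Pr_\theta\{L(\widehat t,\theta)>\eta_0R_m^*(\theta)\}
\ge\max\bigl\{1-C(nR^\nu)^{1/2},\ \tfrac12e^{-CnR^\nu}\bigr\}.
\]
\end{enumerate}
\end{theorem}

The MLE knows neither the shape nor the separation, yet it extracts asymptotically all the label information once $nR^\nu\to\infty$. When $nR^\nu$ is bounded, no method can guarantee this even if the parameter is known to be one of two candidates.

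For $q\ge1$, define
\[
r(K,q)=\min\Bigl\{r\ge3:\binom{q+r}{q}\ge K(q+1)\Bigr\}
+\mathbb I\bigl[(K,q)\in\{(5,2),(7,4),(14,4)\}\bigr].
\]

\begin{theorem}[Value of the exponent]\label{thm:value}
\leavevmode
\begin{enumerate}
\item[(i)] Every shape has $4\le\nu\le2K$. If $k\ge2$ of its points are collinear, then $\nu\ge2k$.
\item[(ii)] If the points are affinely independent, then $\nu=4$. If they are all collinear, then $\nu=2K$.
\item[(iii)] Let $A\subset\R^p$ be an affine subspace of dimension $q\ge1$. For Lebesgue-almost every shape with points in $A$, we have $\nu=r(K,q)+1$.
\item[(iv)] A regular pentagon whose weights are not all equal has $\nu=11/2$.
\end{enumerate}
In cases (ii)--(iv), Theorem~\ref{thm:threshold}(ii) holds with any prescribed $\eta_0$.
\end{theorem}

Taking $\eta_0=1$ shows that, for these shapes and $nR^\nu\to0$, every method does worse than the class proportions with probability at least $1/2-o(1)$ at one of the two parameters. Table~\ref{tab:nu} evaluates part (iii). Labels are much cheaper when the components differ in several directions. The exceptional pairs in $r(K,q)$ come from the interpolation theorem of Alexander and Hirschowitz (1995). Its role in the identifiability of mixtures from moments is known (Am\'endola et al., 2018).

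\begin{table}[htb]
\centering
\caption{The exponent $\nu$ for almost every shape in $q$ dimensions.}\label{tab:nu}
\medskip
\begin{tabular}{cccccccccc}
\toprule
$K$&2&3&4&5&6&7&8&9&10\\
\midrule
$q=1$&4&6&8&10&12&14&16&18&20\\
$q=2$&4&4&5&6&6&6&7&7&8\\
$q=3$&4&4&4&4&5&5&5&6&6\\
$q=4$&4&4&4&4&4&5&5&5&5\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The exact constant for two components}\label{sec:two}

Let $K=2$. Fix weights $\pi$ and $\bar\pi=1-\pi$, both larger than $\varepsilon$, and a vector $u\ne0$. Let $\theta_n$ have coefficients $\beta_0+\bar\pi\rho_nu$ and $\beta_0-\pi\rho_nu$. Put $U=X^\top u$ and $w_0=\psi'(X^\top\beta_0)$. Let $H_j$ be the $j$th derivative of the binomial probability of $Y$ in the linear predictor, divided by that probability and evaluated at $X^\top\beta_0$. Define
\begin{gather*}
B_m=\min_{a,b\in\R^p}\E_{\beta_0}\bigl[(U^3H_3-U\,b^\top X\,H_2-a^\top X\,H_1)^2\bigr],\\
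n^*=\frac{144}{(\pi\bar\pi)^2\,m\E[w_0U^2]\,B_m\,\rho_n^8}.
\end{gather*}

\begin{theorem}[Break-even sample size]\label{thm:constant}
Suppose $\rho_n\to0$ and $n\rho_n^6\to\infty$. Then $B_m>0$ and, under $\theta_n$,
\[
\frac n{n^*}\cdot\frac{L(\tau_{\widehat\theta},\theta_n)}{R_m^*(\theta_n)}\ \xrightarrow{d}\ \chi_1^2 .
\]
If $\pi\ne1/2$, every sequence of learned rules satisfies
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{\theta:\,\KL(P_{\theta_n}\|P_\theta)\le M/n}\ \frac n{n^*}\cdot\frac{\E_\theta L(\widehat t,\theta)}{R_m^*(\theta_n)}\ \ge1 .
\]
As a function of $m$, $B_m=6m(m-1)(m-2)\E[w_0^3U^6]+O(m^2)$.
\end{theorem}

The MLE thus loses a fraction of about $n^*/n$ of the label information. Since $n^*\asymp(m\rho_n^2)^{-4}$, doubling a large trial count is worth a sixteenfold increase in the sample size. For $\rho_n^{-6}\ll n\ll\rho_n^{-8}$ the mixture is detected and its parameters are estimated with vanishing relative error. Nevertheless, the fitted labels are worse than the class proportions with probability tending to one. This agrees qualitatively with the main calibration experiment of Hayashida and Sugasawa (2026). There the MLE has Brier scores of $0.31$--$0.35$ in the gap settings, against $0.25$ for the constant forecast.

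\subsection{Minimax risk for hard labels}

The threshold does not depend on using the logarithmic loss. For a classifier $g$, consider the excess misclassification risk
\[
\mathcal E(g,\theta)=\min_\sigma\Pr_\theta\{\sigma(g(W))\ne Z\}-\min_{g'}\Pr_\theta\{g'(W)\ne Z\}.
\]
For $0<\kappa<1/(K-1)$, let $\Theta_\kappa$ consist of the $\theta\in\Theta$ with $\|\beta_k-\beta_l\|\ge\kappa\diam(\theta)$ for all $k\ne l$. The gaps are comparable but may be arbitrarily small. For $K=2$ there is no restriction, and $\Theta_\kappa=\Theta$.

\begin{theorem}[Minimax excess risk]\label{thm:hard}
As $n\to\infty$,
\[
\inf_{\widehat g}\sup_{\theta\in\Theta_\kappa}\E_\theta\,\mathcal E(\widehat g,\theta)\asymp n^{-1/(4K)} .
\]
The rate is attained by returning a single cluster if $\diam(\widehat\theta)\le n^{-1/(4K)}$, and the fitted posterior mode otherwise.
\end{theorem}

Matching the Bayes classifier is therefore polynomially harder than estimating the mixing measure.

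\subsection{Comparison with Gaussian mixtures}

\begin{proposition}\label{prop:gauss}
Let $W\mid Z=k\sim N(\beta_k,I_p)$ and assume (A1). Then Theorems~\ref{thm:threshold}--\ref{thm:rabic} remain valid, with the same exponent $\nu$. In Theorem~\ref{thm:constant}, replace $B_m$ by $6\|u\|^6$ and $m\E[w_0U^2]$ by $\|u\|^2$, and omit the last assertion.
\end{proposition}

In particular, clustering two Gaussians with known variance and unknown weights has minimax excess risk $n^{-1/8}$, already on the real line.

\section{Feasibility-Aware Inference at the Threshold}\label{sec:inference}

\subsection{Certifying the fitted labels}

An analyst does not know on which side of the threshold the data lie. Consider procedures that either report a label rule $\widehat t$ or abstain. Call such a procedure \emph{$(\eta,\alpha)$-valid} if
\[
\sup_{\theta\in\Theta}\Pr_\theta\{\text{it reports, and }L(\widehat t,\theta)>\eta R_m^*(\theta)\}\le\alpha .
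\]
We build one from the split likelihood confidence set of Wasserman et al.\ (2020). In this subsection the law of $X$ is treated as known, so that $L$ and $R_m^*$ can be evaluated. Let $\widetilde\theta$ be the MLE from one half of the sample, and let $\ell'$ be the log-likelihood of the other half. Put
\[
\mathcal C=\{\theta\in\Theta:\ell'(\theta)\ge\ell'(\widetilde\theta)+\log\alpha\}.
\]
Report $\tau_{\widetilde\theta}$ if $L(\tau_{\widetilde\theta},\theta)\le\eta R_m^*(\theta)$ for all $\theta\in\mathcal C$, and abstain otherwise.

\begin{theorem}[Optimal certification]\label{thm:certificate}
For $\eta>0$, $0<\alpha<1$ and $n\ge2$, this procedure is $(\eta,\alpha)$-valid. In the setting of Theorem~\ref{thm:threshold}, it abstains under $\theta_\rho$ with probability at most $C/(nR^\nu)$. Conversely, every $(\eta_0,\alpha)$-valid procedure reports under $\theta_\rho$ with probability at most $2\alpha+C(nR^\nu)^{1/2}$.
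\end{theorem}

The converse holds at the parameter $\theta_\rho$ itself. A single procedure thus attains the best possible exponent at each shape, for small enough $\eta$.

\subsection{The critical penalty for recoverability-aware BIC}

Let $K=2$, and write
\[
\Lambda_n=\ell_n(\widehat\theta)-\max_{\beta\in\cB}\sum_i\log f_\beta(W_i),\qquad
\widehat E=\sum_ih\bigl(\tau_{\widehat\theta}(W_i)\bigr).
\]
RA-BIC with weight $\lambda_n\ge0$ selects $\widehat K=2$ when $2\Lambda_n>(p+1)\log n+\lambda_n\widehat E$, and $\widehat K=1$ otherwise. The weight $0$ gives BIC. The weight $2$ gives the entropy form of the integrated completed likelihood (Biernacki et al., 2000).

\begin{theorem}[Critical penalty and selection boundary]\label{thm:rabic}
\leavevmode
\begin{enumerate}
\item[(i)] For each $\eta>0$,
\[
\sup_{\theta\in\Theta}\Pr_\theta\{\widehat K=2,\ L(\tau_{\widehat\theta},\theta)>\eta R_m^*(\theta)\}\to0
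\]
if and only if $\sqrt n\lambda_n\to\infty$. If $\sqrt n\lambda_n\to0$, the supremum tends to one.
\item[(ii)] Let $\sqrt n\lambda_n\to\infty$, and let $\theta_n$ be as in Section~\ref{sec:two} with any $\rho_n\to0$. Put $b_n=2D_m^*(\theta_n)/\{\lambda_nh(\pi)\}$. Then $\Pr_{\theta_n}(\widehat K=2)$ tends to one if $\liminf b_n>1$, and to zero if $\limsup b_n<1$.
\end{enumerate}
\end{theorem}

With $\lambda_n=\sqrt{\log n/n}$, RA-BIC is therefore an asymptotically valid certificate. It reports once $D_m^*$ exceeds a multiple of $\sqrt{\log n/n}$. By Theorem~\ref{thm:certificate} with $\nu=4$, no valid procedure can report with probability above $2\alpha+o(1)$ when $D_m^*=o(n^{-1/2})$. Part (ii) proves the boundary suggested by the leading-order calculation of Hayashida and Sugasawa (2026), inside the band that their theorems exclude.

\section{Concluding Remarks}\label{sec:end}

The information in the labels does not grow with the sample size, but access to it has a threshold in the sample size. That threshold is at least the square of the detection threshold, and its exponent is set by the geometry of the components. It concerns label probabilities and decisions. A mere ranking can be easier, since the direction separating two components is estimable as soon as they are detectable.

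Our results keep $K$, $m$ and $p$ fixed, bound the weights away from zero, and use a global maximizer of the likelihood on a compact set. Computation is not addressed. For $K\ge3$ we have not treated components that merge at several different speeds. Theorem~\ref{thm:threshold} covers every fixed shape, but a closed formula for $\nu$ on all exceptional shapes remains open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. \emph{J. Algebraic Geom.} 4.

Am\'endola, C., Ranestad, K. and Sturmfels, B. (2018). Algebraic identifiability of Gaussian mixtures. \emph{Int. Math. Res. Not.}

Bandeira, A., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A. and Wein, A. (2023). Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.} 66.

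Biernacki, C., Celeux, G. and Govaert, G. (2000). Assessing a mixture model for clustering with the integrated completed likelihood. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 22.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Chen, J. and Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.

Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354.

Chiantini, L., Ottaviani, G. and Vannieuwenhoven, N. (2017). On generic identifiability of symmetric tensors of subgeneric rank. \emph{Trans. Amer. Math. Soc.} 369.

Do, D., Do, L. and Nguyen, X. (2022). Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.

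Doss, N., Wu, Y., Yang, P. and Zhou, H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51.

Gassiat, \'E., Kaddouri, I. and Naulet, Z. (2023). Clustering risk in non-parametric hidden Markov and i.i.d.\ models. arXiv:2309.12238.

Hayashida, Y. and Sugasawa, S. (2026). Information gap and feasibility-aware inference in binomial logistic mixtures. arXiv:2606.15665.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46.

Li, M., Zhang, P. and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

Micchelli, C. and Milman, P. (1980). A formula for Kergin interpolation in $\R^k$. \emph{J. Approx. Theory} 29.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50.

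Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026a). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026b). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

\c{T}ifrea, A., Y\"uce, G., Sanyal, A. and Yang, F. (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. arXiv:2311.18557.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci.} 117.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.

Yamazaki, K. (2014). Asymptotic accuracy of distribution-based estimation of latent variables. \emph{J. Mach. Learn. Res.} 15.

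Yamazaki, K. (2016). Asymptotic accuracy of Bayes estimation for latent variables with redundancy. \emph{Mach. Learn.} 102.
\par}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section*{Notation and cited results}

The constants $c,C>0$ may change between lines. Let $G_\theta$ be the measure with mass $\pi_k$ at $\beta_k$, and define
\begin{align*}
\delta(\theta,\theta')&=\max_{1\le j\le2K}\Bigl\|\int(\beta-\beta_0)^{\otimes j}\,d(G_\theta-G_{\theta'})\Bigr\|,\\
d(\theta,\theta')&=\min_\sigma\max_k\{|\pi_k-\pi'_{\sigma(k)}|+\|\beta_k-\beta'_{\sigma(k)}\|\}.
\end{align*}
In the coordinates $\beta=\beta_0+\rho v$ these are $\delta_\rho$ and $d_\rho$. Moving the center $\beta_0$ within a bounded set changes $\delta$ by a bounded factor. We write $\cP_r$ for the polynomials of degree at most $r$, and $M_{\le r}=(M_1,\dots,M_r)$.

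The symbol $F(w)$ denotes any function of the form $Ce^{C\|x\|}$. By (A2) it has moments of all orders. Every ratio $|\partial^\alpha f_\beta|/f_{\beta'}$ with $\beta,\beta'\in\cB$ is bounded by such an $F$.

Fix a set $\cW_0=\{(x,y):\|x\|\le x_0\}$ of positive probability. Let $\|\cdot\|_0$ be the $L^2$ norm on $\cW_0$ for the product of the law of $X$ and counting measure. On $\cW_0$, all $f_\theta$ and $\tau_{\theta,k}$ are uniformly bounded below. By (A2), an analytic function of $\tilde x$ that vanishes almost everywhere on $\cW_0$ vanishes identically.

We use the following published results.
\begin{itemize}
\item[(T1)] \emph{Kergin interpolation} (Micchelli and Milman, 1980). For smooth $g$ and points $z_0,\dots,z_N$, the polynomial
\[
\beta\mapsto\sum_{j=0}^N\int_{S_j}D^jg\Bigl(\sum_{i=0}^js_iz_i\Bigr)[\beta-z_0,\dots,\beta-z_{j-1}]\,ds
\]
agrees with $g$ at every $z_i$. Here $S_j$ is the probability simplex, with volume $1/j!$.
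\item[(T2)] \emph{Semialgebraic geometry} (Bochnak et al., 1998). Sets defined by quantified polynomial inequalities are semialgebraic. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial. A positive semialgebraic function of $\rho$ is asymptotic to $C\rho^\nu$ as $\rho\downarrow0$, with $\nu$ rational. A semialgebraic set of positive measure has interior. A semialgebraic family of nonempty sets has a semialgebraic selection, and on an open domain this selection is $C^1$ outside a closed set of lower dimension.
\item[(T3)] \emph{Alexander and Hirschowitz (1995).} Let $r\ge3$. Outside a proper algebraic set of $K$-tuples of points in $\R^q$, the values and gradients at the points impose $\min\{K(q+1),\binom{q+r}q\}$ independent conditions on $\cP_r$. The only exceptions are $(K,q,r)=(5,2,4)$, $(9,3,4)$, $(14,4,4)$ and $(7,4,3)$, where they impose fewer.
\item[(T4)] \emph{Two-point bounds} (Tsybakov, 2009, Section 2.4). If $\KL(P\|P')\le k$, then every event $A$ satisfies $|P(A)-P'(A)|\le\sqrt{k/2}$ and $P(A)+P'(A^c)\ge e^{-k}/2$.
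\item[(T5)] \emph{Local asymptotic minimax theorem} (van der Vaart and Wellner, 1996, Theorem 3.11.5). Consider a locally asymptotically normal sequence with parameter $\vartheta$ and information $J\succ0$. For any estimators $T_n$ of a coordinate $\vartheta_i$ and any symmetric bowl-shaped loss $l$, we have $\sup_I\liminf_n\max_{\vartheta\in I}\E_\vartheta l(T_n-\vartheta_i)\ge\E\,l(N(0,(J^{-1})_{ii}))$, where $I$ ranges over finite sets.
\end{itemize}

\section{Auxiliary lemmas}

The constants in this section are uniform over $\Theta$. Comparing mixtures through finitely many moments follows Heinrich and Kahn (2018), Wu and Yang (2020) and Doss et al.\ (2023). A related compactness argument for logistic mixtures appears in Li et al.\ (2026).

\begin{lemma}[Moment comparison]\label{lem:moment}
Let $G,G'$ be probability measures with at most $K$ atoms each, supported in a convex subset $S$ of a fixed bounded set. For smooth $g$,
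\[
\Bigl|\int g\,d(G-G')\Bigr|\le C\|g\|_{C^{2K-1}(S)}\max_{j\le2K-1}\Bigl\|\int\beta^{\otimes j}d(G-G')\Bigr\|.
\]
In particular, the moments of degree at most $2K-1$ determine such a measure.
\end{lemma}

\begin{proof}
Replace $g$ by its interpolant (T1) at the $2K$ atoms. The integral does not change, and the coefficients of the interpolant are bounded by $C\|g\|_{C^{2K-1}(S)}$.
\end{proof}

\begin{lemma}[Observed-data divergence]\label{lem:kl}
We have $\KL(P_\theta\|P_{\theta'})\asymp\delta(\theta,\theta')^2$ and $D_m^*(\theta)\asymp\diam(\theta)^4$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:moment} gives $|f_\theta-f_{\theta'}|/f_{\theta'}\le F\delta$. Bounding $\KL$ by the $\chi^2$ divergence proves the upper bound. Since $f_\theta\le1$, comparison with the Hellinger distance gives $\KL\ge\frac14\|f_\theta-f_{\theta'}\|_0^2$. It remains to show that $\|f_\theta-f_{\theta'}\|_0\ge c\delta$.

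Suppose first that $m\ge2K-1$, and put $\mu=G_\theta-G_{\theta'}$. For $j\le m$, the integral $\int\psi(x^\top\beta)^jd\mu$ is a fixed linear combination of the numbers $(f_\theta-f_{\theta'})(x,y)$. For $\|x\|\le x_0$, the map $\beta\mapsto\psi(x^\top\beta)$ sends $\cB$ into a fixed compact subinterval of $(0,1)$. Apply Lemma~\ref{lem:moment} to the image measures with $g=(\psi^{-1})^j$. This gives
\[
\Bigl|\int(x^\top\beta)^jd\mu\Bigr|\le C\max_y|f_\theta-f_{\theta'}|(x,y),\qquad j\le2K .
\]
The claim follows because $T\mapsto\|\langle T,x^{\otimes j}\rangle\|_0$ is a norm on symmetric tensors.

Now assume the second alternative of (A3). Suppose that $\|f_{\theta_i}-f_{\theta_i'}\|_0/\delta_i\to0$ along a sequence, where $\delta_i=\delta(\theta_i,\theta'_i)>0$. By Lemma~\ref{lem:moment}, the measures $(G_{\theta_i}-G_{\theta_i'})/\delta_i$ are bounded functionals on $C^{2K-1}$. Along a subsequence, the atoms converge and the functionals converge on all smooth functions. The limit is nonzero, because one of its moments has norm one. It has finite support, so it has the form $g\mapsto\sum_lP_l(\partial)g(b_l)$ with distinct $b_l\in\cB$ and nonzero polynomials $P_l$.

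By Fatou's lemma, the limit annihilates $\beta\mapsto f_\beta(w)$ for almost every $w\in\cW_0$. Taking the mean of $Y$ and using analyticity gives
\begin{equation}\label{eq:poles}
\sum_{l,j}P_{lj}(x)\,\psi^{(j)}(x^\top b_l)=0\qquad\text{for all }x=(1,\tilde x^\top)^\top,
\end{equation}
where $P_{lj}$ is the homogeneous part of $P_l$ of degree $j$.

Since $\cB$ is convex and excludes zero, $b_l\ne-b_{l'}$. On a generic line with coordinate $z$, we therefore have $x^\top b_l=\alpha_l+\kappa_lz$ with all $\kappa_l\ne0$ and all $|\alpha_l|$ distinct. The nonzero $P_{lj}$ remain nonzero on this line. Continue \eqref{eq:poles} to complex $z$. The poles of $\psi$ are simple and are the odd multiples of a purely imaginary number $z_0$.

Choose $l$ with $|\kappa_l|$ maximal, and consider $z=(Nz_0-\alpha_l)/\kappa_l$ for odd primes $N$. Suppose another index $l'$ has a pole there. Then $\alpha_{l'}/\kappa_{l'}=\alpha_l/\kappa_l$, which forces $0<|\kappa_{l'}/\kappa_l|<1$, and $N\kappa_{l'}/\kappa_l$ is an integer. For each $l'$ this can happen for at most one prime. For large $N$, the term of \eqref{eq:poles} with index $l$ and largest $j$ therefore has a pole of order $j+1$ that no other term cancels. This is a contradiction.

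Finally, compare $\theta$ with a single component $\beta$ and center the moments at $\beta$. The second moment gives $\delta\ge c\diam(\theta)^2$. The choice $\beta=\sum_k\pi_k\beta_k$ gives $\delta\le C\diam(\theta)^2$.
\end{proof}

\begin{lemma}[Uniform likelihood bound]\label{lem:lik}
For each $\theta$ there is a random variable $A_n\ge0$ with $\E_\theta A_n^2\le C$ such that, for all $\theta'\in\Theta$,
\begin{equation}\label{eq:lik}
|\ell_n(\theta')-\ell_n(\theta)+n\KL(P_\theta\|P_{\theta'})|\le A_n\sqrt n\,\delta(\theta,\theta').
\end{equation}
Consequently,
\begin{equation}\label{eq:mle}
\E_\theta\,\delta(\widehat\theta,\theta)^2\le C/n,\qquad
|\Lambda_n-nD_m^*|\le C\bigl(A_n\sqrt{nD_m^*}+A_n^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi=f_\beta/\{(1-s)f_\theta+sf_{\theta'}\}$. Then
\[
\log f_{\theta'}-\log f_\theta=\int_0^1\!\!\int\phi\ d(G_{\theta'}-G_\theta)(\beta)\,ds .
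\]
The process $S_n=n^{-1/2}\sum_i\{\phi(W_i)-\E_\theta\phi\}$ is a smooth function of $(\beta,\theta',s)$ on the convex body $\cB\times\Theta\times[0,1]$. Every derivative of $\phi$ is bounded by some $F$. Hence every derivative of $S_n$ has uniformly bounded second moment. Sobolev's embedding gives $\E_\theta\|S_n\|_{C^{2K-1}}^2\le C$. Lemma~\ref{lem:moment} now yields \eqref{eq:lik} with $A_n=C\|S_n\|_{C^{2K-1}}$.

Write $k=n\KL(P_\theta\|P_{\theta'})$. By Lemma~\ref{lem:kl}, the right side of \eqref{eq:lik} is at most $CA_n\sqrt k$. At $\theta'=\widehat\theta$ this gives $k\le CA_n^2$ and $0\le\ell_n(\widehat\theta)-\ell_n(\theta)\le CA_n^2$. The first bound in \eqref{eq:mle} follows. For the second, minimize $k\pm CA_n\sqrt k$ over one-component parameters, where $\min k=nD_m^*$. Use $\sqrt k\le\sqrt{nD_m^*}+\sqrt{k-nD_m^*}$ for the lower bound.
\end{proof}

\begin{lemma}[Labels and parameters]\label{lem:label}
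We have $L(\tau_{\theta'},\theta)\le Cd(\theta,\theta')^2$ and $R_m^*(\theta)\asymp\diam(\theta)^2$. If $\diam(\theta)$ is sufficiently small, then every $\theta'\in\Theta$ and every rule $t$ satisfy
\begin{equation}\label{eq:separate}
d(\theta,\theta')\le C\bigl\{L(t,\theta)^{1/2}+L(t,\theta')^{1/2}+\delta(\theta,\theta')\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
By the chain rule, $\E_\theta\KL(\tau_\theta\|\tau_{\theta'})$ is at most the complete-data divergence
\[
\KL(\pi\|\pi')+\sum_k\pi_k\KL(P_{\beta_k}\|P_{\beta'_k})\le C\|\theta-\theta'\|^2 .
\]
This proves the first bound. The choice $\theta'=(\pi,\beta_1,\dots,\beta_1)$ has $\tau_{\theta'}=\pi$, and gives $R_m^*\le C\diam(\theta)^2$.

For general $\theta'$, put $e=\|\tau_\theta-\tau_{\theta'}\|_0$. The log-odds
\[
\log\frac{\tau_{\theta,k}}{\tau_{\theta,l}}=\log\frac{\pi_k}{\pi_l}+y\,x^\top(\beta_k-\beta_l)-m\log\frac{1+\exp(x^\top\beta_k)}{1+\exp(x^\top\beta_l)}
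\]
at $\theta$ and $\theta'$ differ by at most $Ce$ in $\|\cdot\|_0$. Subtracting the values at $y=0$ from those at $y=1$ gives
\begin{equation}\label{eq:contrast}
\|(\beta_k-\beta_l)-(\beta'_k-\beta'_l)\|\le Ce .
\end{equation}
With the preceding choice of $\theta'$, Pinsker's inequality and \eqref{eq:contrast} give $R_m^*\ge c\diam(\theta)^2$.

Let $e_\pi=\max_k|\pi_k-\pi'_k|$ and $e_\beta=\max_k\|\beta_k-\beta'_k\|$. The log-odds formula also gives $e_\pi\le C(e+e_\beta)$. If $\bar\beta,\bar\beta'$ are the means of $G_\theta,G_{\theta'}$, then
\[
\beta_k-\beta'_k=\bar\beta-\bar\beta'+\sum_l\pi'_l\{(\beta_k-\beta_l)-(\beta'_k-\beta'_l)\}+\sum_l(\pi'_l-\pi_l)(\beta_l-\beta_1).
\]
Hence $e_\beta\le C\{\delta+e+e_\pi\diam(\theta)\}$. For small diameter, the two inequalities give $e_\pi+e_\beta\le C(e+\delta)$. After relabeling $\theta'$, Pinsker's inequality and the triangle inequality give $e\le C\{L(t,\theta)^{1/2}+L(t,\theta')^{1/2}\}$. This proves \eqref{eq:separate}.
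\end{proof}

\section{Proofs for Section~\ref{sec:threshold}}

\subsection{Proof of Proposition~\ref{prop:exponent}}

\begin{proof}
Weights in $\Gamma$ are bounded below, so a bound on $M_2(\gamma')$ bounds all the points of $\gamma'$. The infimum defining $\omega$ is therefore attained. It is positive by Lemma~\ref{lem:moment}, because $\gamma$ has $K$ distinct points.

By (T2), $\omega$ is semialgebraic, and $\omega(a,\rho)\sim C_a\rho^{\nu_a}$ with $\nu_a$ rational. Moreover, $P(a,\rho,\omega)=0$ for a nonzero polynomial $P$. For all but finitely many $a$, the polynomial $P(a,\cdot,\cdot)$ is nonzero. Two of its monomials $\rho^i\omega^j$ must then have the same order in $\rho$. Thus $\nu_a$ takes only finitely many values. Since $\nu_a$ is monotone in $a$, it is constant for small $a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}

Call $V=(v_1,\dots,v_K)$ \emph{$r$-independent} if arbitrary values and gradients at its points are attained by some $Q\in\cP_r$. Equivalently, there is no nonzero \emph{relation}
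\begin{equation}\label{eq:relation}
\sum_k\{a_kQ(v_k)+b_k^\top\nabla Q(v_k)\}=0\qquad\text{for all }Q\in\cP_r .
\end{equation}
Every relation has $\sum_ka_k=0$. Through $\dot\pi_k=a_k$ and $\dot v_k=b_k/\pi_k$, the relations correspond to the kernel of the differential of $M_{\le r}$.

\begin{lemma}[Bounds on the exponent]\label{lem:bounds}
Let $3\le r\le2K-1$.
\begin{enumerate}
\item[(a)] If $V$ is $r$-independent and $M_{\le r+1}$ determines $\gamma$ in $\Gamma$ up to relabeling, then $\nu\le r+1$.
\item[(b)] If a smooth curve $\gamma_s$ with $\gamma_0=\gamma$ keeps $M_{\le r-1}$ fixed and has $\dot\pi(0)\ne0$, then $\omega(a,\rho)=O(\rho^{r+1})$ for every $a>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $\delta_\rho(\gamma,\gamma')\le c\rho^{r+1}$. The moments then differ by at most $c$ through degree $r+1$, and by at most $c\rho$ through degree $r$. For small $c$, compactness places a relabeling of $\gamma'$ in a neighborhood of $\gamma$ on which $M_{\le r}$ is bi-Lipschitz. Hence $d_\rho(\gamma,\gamma')\le Cc\rho$. Taking $Cc<a$ gives $\omega(a,\rho)\ge c\rho^{r+1}$.

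(b) For small $s$, some $\pi_k(s)$ is at distance at least $c|s|$ from every weight of $\gamma$. At $s=a\rho/c$ we therefore have $d_\rho\ge a\rho$ and $\delta_\rho=O(\rho^rs)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
\emph{Part (i).} The products of affine functions with $\prod_{j\ne k}\|v-v_j\|^2$ show that $V$ is always $(2K-1)$-independent. Lemmas~\ref{lem:moment} and~\ref{lem:bounds}(a) give $\nu\le2K$.

Suppose that $k$ points lie on a line, with coordinates $t_1<\dots<t_k$. By Hermite interpolation, the map from $(\pi_i,t_i)_{i\le k}$ to $(\sum_i\pi_it_i^j)_{0\le j\le2k-1}$ is a local diffeomorphism. Move its last coordinate at unit speed, and keep the other coordinates and the other components fixed. This curve preserves $M_{\le2k-2}$. Let $l_i$ be the Lagrange polynomials. Then $\{1-2l_i'(t_i)(t-t_i)\}l_i(t)^2$ has value $\mathbb I(i=j)$ and derivative zero at each $t_j$. Differentiating its integral along the curve shows that $\dot\pi_i$ is its coefficient of $t^{2k-1}$:
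\begin{equation}\label{eq:flex}
\dot\pi_i=-2\Bigl\{\sum_{j\ne i}(t_i-t_j)^{-1}\Bigr\}\prod_{j\ne i}(t_i-t_j)^{-2}.
\end{equation}
Thus $\dot\pi_1>0>\dot\pi_k$, and Lemma~\ref{lem:bounds}(b) gives $\nu\ge2k$. Any two points are collinear, so $\nu\ge4$.

\emph{Part (ii).} The collinear case follows from (i). In the affinely independent case, let $l_k$ be the barycentric coordinates of the projection onto the affine hull $A$. The products of affine functions with $l_k^2$ show $3$-independence. The nonnegative quartic $\mathrm{dist}(v,A)^2+\sum_{j<k}l_j^2l_k^2$ vanishes exactly on $V$. Hence $M_{\le4}$ determines the support, and the integrals of the $l_k$ determine the weights. Lemma~\ref{lem:bounds}(a) gives $\nu\le4$.

\emph{Part (iii).} Identify $A$ with $\R^q$ and put $r=r(K,q)$. No $V$ is $2$-independent, as is seen on a line through two of its points. By (T3), $r$ is the least degree for which generic $V$ is independent in $A$. In particular, $r\le2K-1$. Such a $V$ is also $r$-independent in $\R^p$. Indeed, choose $Q\in\cP_r$ on $A$ with $\partial_1Q(v_j)=\mathbb I(j=k)$. Multiplying $\partial_1Q$ by a coordinate normal to $A$ prescribes the normal derivatives. Second moments force any competitor with the same moments to lie in $A$. We may therefore work in $A$.

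\emph{Step 1: $M_{\le r+1}$ determines almost every shape.} This is known for symmetric tensors (Chiantini et al., 2017). We give a short proof by the tangent-space method of Chiantini and Ciliberto (2002). Suppose the claim fails. By (T2), on an open set of shapes with $r$-independent points there is a $C^1$ map $\gamma\mapsto\gamma'$ that preserves $M_{\le r+1}$ and changes the measure.

Let $T_V$ be the span of the value and gradient functionals at $V$, acting on $\cP_{r+1}$. The moment identity and its derivatives give $T_V\subset T_{V'}$. Since $T_V$ has the maximal dimension $K(q+1)$, the two spaces are equal. Some point $v'$ of $V'$ lies outside $V$, for otherwise independence would make the measures equal. Choose an affine function $l$ that vanishes at $v'$ and at no point of $V$. Choose $Q\in\cP_r$ with the same values and gradients on $V$ as $1/l$. Then $1-lQ\in\cP_{r+1}$ is annihilated by $T_V$ and equals one at $v'$. This contradicts $T_V=T_{V'}$.

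\emph{Step 2: the weights can move with $M_{\le r-1}$ fixed.} Consider the space of relations \eqref{eq:relation} in degree $r-1$, and its subspace on which all $a_k=0$. Both have constant dimension on the complement $O$ of a proper algebraic subset of $A^K$. The first dimension is positive because $r$ is minimal.

Suppose the dimensions are equal. Take $V\in O$ and a nonzero relation $(0,b)$. Let $\varphi(v)=v/(1+u^\top v)$, and apply the relation to the polynomials $(1+u^\top v)^{r-1}Q(\varphi(v))$ with $Q\in\cP_{r-1}$. This produces a relation at $\varphi(V)$ with
\[
a_k=(r-1)(1+u^\top v_k)^{r-2}\,u^\top b_k .
\]
For a suitable small $u$, we have $\varphi(V)\in O$ and some $a_k\ne0$, a contradiction. Hence every $V\in O$ has a relation with some $a_k\ne0$. The map $M_{\le r-1}$ has constant rank over $O$, so this relation is tangent to a smooth curve in a level set. Both parts of Lemma~\ref{lem:bounds} now apply, and $\nu=r+1$.

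\emph{Part (iv).} Use coordinates in which the points lie on the unit circle at equally spaced angles $\phi_k$, one of which is zero. Let
\[
l_k(\phi)=\{1+2\cos(\phi-\phi_k)+2\cos2(\phi-\phi_k)\}/5 .
\]
Then $l_k(\phi_j)=\mathbb I(j=k)$, $l_k'(\phi_k)=0$ and $\sum_kl_k^2\equiv1$. For $j\ne k$, the numbers $c_{jk}=l_k'(\phi_j)^2$ are positive and symmetric.

A nonzero trigonometric polynomial of degree at most four cannot have five double zeros. The nine trigonometric moments of degree at most four therefore have rank nine in the ten variables $(\pi_k,\phi_k)$. Their level set is a smooth curve, along which $M_{\le4}$ is fixed. Since $\sum_kQ'(\phi_k)=0$ for all such trigonometric polynomials $Q$, its tangent is $\dot\pi=0$, $\dot\phi_k=1/\pi_k$. Expanding the identity $\pi_k=\sum_j\pi_j(s)l_k(\phi_j(s))^2$ gives
\[
\pi_k(s)-\pi_k=s^2\sum_{j\ne k}c_{jk}(\pi_k^{-1}-\pi_j^{-1})+O(s^3).
\]
The sum is positive at a smallest weight. Taking $s$ to be a large multiple of $\rho^{1/2}$ gives $d_\rho\ge a\rho$ and $\delta_\rho=O(\rho^{11/2})$, for any given $a$.

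For the reverse bound, extend $l_k$ to a quadratic polynomial on the plane. Add a multiple of $\|v\|^2-1$ so that its gradient vanishes at $v_k$, and make it constant in the normal directions. The quartic $l_k^2$ has value $\mathbb I(j=k)$ and zero gradient at every $v_j$. Its products with affine functions show that $V$ is $5$-independent. Also $M_{\le5}$ determines $\gamma$. To see this, integrate in turn the squared distance to the plane, $(\|v\|^2-1)^2$, $1-\cos5\phi$ and the $l_k$.

Thus, for small $c$, the inequality $\delta_\rho\le c\rho^{11/2}$ implies $\|\gamma'-\gamma\|\le Cc\rho^{1/2}$ after relabeling. Integrating $l_k^2$ then gives
\[
|\pi'_k-\pi_k|\le C\|M_{\le4}(\gamma')-M_{\le4}(\gamma)\|+C\|\gamma'-\gamma\|^2\le Cc\rho .
\]
Hence $d_\rho<a\rho$ if $c$ is small, and $\nu=11/2$.

In cases (ii)--(iv) we have shown that $\omega(a,\rho)=O(\rho^\nu)$ for every $a>0$. The next proof shows that $\eta_0$ can then be prescribed.
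\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
By Lemma~\ref{lem:label}, $R\asymp\rho^2$. If $\delta(\widehat\theta,\theta_\rho)<\omega(a,\rho)$, then $d(\widehat\theta,\theta_\rho)<a\rho$. The regret is then at most $Ca^2\rho^2$, which is at most $\eta R$ for small $a$. By \eqref{eq:mle} and Markov's inequality, the opposite event has probability at most $C/\{n\omega(a,\rho)^2\}$. This proves (i).

For (ii), take any $a$ with $\omega(a,\rho)=O(\rho^\nu)$, and let $\gamma'$ attain $\omega(a,\rho)$. Since $\nu\ge4$, the first two moments of $\gamma'$ tend to those of $\gamma$. For small $\rho$, the corresponding parameter $\theta'_\rho$ therefore lies in $\Theta$. It has $R_m^*(\theta'_\rho)\asymp\rho^2$, with constants independent of $a$.

We have $d(\theta_\rho,\theta'_\rho)\ge a\rho$ and $\delta(\theta_\rho,\theta'_\rho)=o(\rho)$. By \eqref{eq:separate}, no rule satisfies $L\le\eta_0R_m^*$ at both parameters, where $\eta_0=ca^2$ and $c$ is independent of $a$. By Lemma~\ref{lem:kl}, the divergence between the two sample laws is at most $Cn\rho^{2\nu}$. Apply (T4) to the event $\{L(\widehat t,\theta_\rho)>\eta_0R\}$.
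\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}

\begin{proof}
Write $\rho=\rho_n$ and $\epsilon=n^{-1/2}\rho^{-3}$, so that $\epsilon\to0$.

\emph{Step 1: local coordinates.} Parametrize a two-point measure by its mean, its first weight $\pi$, and $z=(\pi\bar\pi)^{1/2}(\beta_1-\beta_2)$. Its central moments of degrees two, three and four are $z^{\otimes2}$, $\varsigma z^{\otimes3}$ and $(1+\varsigma^2)z^{\otimes4}$, where
\[
\varsigma=(1-2\pi)(\pi\bar\pi)^{-1/2},\qquad d\varsigma/d\pi=-\tfrac12(\pi\bar\pi)^{-3/2}.
\]
For $\vartheta=(\vartheta_1,\vartheta_2,\vartheta_3)\in\R^p\times\R^p\times\R$, obtain $\theta_n(\vartheta)$ from $\theta_n$ by adding $\vartheta_1/\sqrt n$ to the mean, $\vartheta_2/(\rho\sqrt{n\pi\bar\pi})$ to $z$, and $\epsilon\vartheta_3$ to the weight. Multiplied by $\sqrt n$, the changes in the first four moments about $\beta_0$ converge to
\begin{equation}\label{eq:limits}
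\vartheta_1,\qquad u\vartheta_2^\top+\vartheta_2u^\top,\qquad-\tfrac12\vartheta_3u^{\otimes3},\qquad0 .
\end{equation}
These limits, and those in Step 2, are uniform for bounded $\vartheta$.

\emph{Step 2: likelihood expansion.} All atoms lie within $O(\rho)$ of $\beta_0$. On that ball, the remainder of the cubic Taylor expansion of a function $g$ has $C^3$ norm $O(\rho)\|g\|_{C^4}$. Apply Lemma~\ref{lem:moment} to this remainder for $g(\beta)=f_\beta(w)$. Together with \eqref{eq:limits}, this shows that $r_\vartheta=f_{\theta_n(\vartheta)}/f_{\theta_n}-1$ satisfies
\[
\sqrt n\,r_\vartheta=s_\vartheta+o(1)F,\qquad
s_\vartheta=\vartheta_1^\top XH_1+U\vartheta_2^\top XH_2-\tfrac1{12}\vartheta_3U^3H_3 .
\]
Define $J$ by $\vartheta^\top J\vartheta=\E_{\beta_0}s_\vartheta^2$. This is the limit of $n$ times the $\chi^2$ divergence, so $J\succ0$ by Lemma~\ref{lem:kl} and \eqref{eq:limits}. The Schur complement for $\vartheta_3$ is $B_m/144$. Hence $B_m>0$.

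Apply the same Taylor argument to $g(\beta)=\sum_i\{f_\beta(W_i)/f_{\theta_n}(W_i)-1\}$. This sum is centered, and its $C^4$ norm is $O_p(\sqrt n)$ by the Sobolev argument in Lemma~\ref{lem:lik}. We obtain
\[
\sum_ir_\vartheta(W_i)=\vartheta^\top Z_n+o_p(1),\qquad
\vartheta^\top Z_n=n^{-1/2}\sum_i(s_\vartheta f_{\beta_0}/f_{\theta_n})(W_i).
\]
By Lyapunov's theorem, $Z_n\to N(0,J)$ in distribution. Also $\sum_ir_\vartheta(W_i)^2\to\vartheta^\top J\vartheta$ and $\max_i|r_\vartheta(W_i)|\to0$ in probability. Therefore
\begin{equation}\label{eq:lan}
\ell_n(\theta_n(\vartheta))-\ell_n(\theta_n)=\vartheta^\top Z_n-\tfrac12\vartheta^\top J\vartheta+o_p(1).
\end{equation}

\emph{Step 3: the MLE.} By \eqref{eq:mle}, the fitted mean and central moments have errors $O_p(n^{-1/2})$. After relabeling, the second moment gives $\widehat z-z=O_p(n^{-1/2}/\rho)$. The third then gives $\widehat\pi-\pi=O_p(\epsilon)$. Thus $\widehat\vartheta$ is tight, and \eqref{eq:lan} yields $\widehat\vartheta=J^{-1}Z_n+o_p(1)$. In particular,
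\[
(\widehat\pi-\pi)/\epsilon\xrightarrow{d}N(0,144/B_m),\qquad\widehat\beta_k-\beta_k=O_p(\rho\epsilon).
\]

The divergence between Bernoulli laws with log-odds $t$ and $t+e$ is $\psi'(\tilde t)e^2/2$ for an intermediate $\tilde t$. The true posterior log-odds differ from the prior log-odds by $\rho UH_1+O(\rho^2)F$. Dominated convergence gives
\begin{equation}\label{eq:R}
R_m^*(\theta_n)\sim\tfrac12\pi\bar\pi\,m\E[w_0U^2]\rho^2,
\end{equation}
as in Theorem 2 of Hayashida and Sugasawa (2026). The fitted log-odds differ from the true ones by $(\widehat\pi-\pi)/(\pi\bar\pi)+o_p(\epsilon)F$. Without permuting labels, the regret is therefore
\begin{equation}\label{eq:regret}
(\widehat\pi-\pi)^2/(2\pi\bar\pi)+o_p(\epsilon^2).
\end{equation}

Let $\mathrm{kl}$ denote the Bernoulli divergence. By convexity, any rule $t$ and any $\theta$ with first weight $\pi_1$ satisfy
\begin{equation}\label{eq:jensen}
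L(t,\theta)\ge\min\{\mathrm{kl}(\pi_1,\bar t),\ \mathrm{kl}(\pi_1,1-\bar t)\},\qquad\bar t=\int t_1\,dP_\theta .
\end{equation}
For $t=\tau_{\widehat\theta}$ and $\theta=\theta_n$ we have $\bar t=\widehat\pi+O_p(n^{-1/2})$, because $P_{\widehat\theta}$ and $P_{\theta_n}$ are that close in total variation. The right side of \eqref{eq:jensen} then also has the expansion \eqref{eq:regret}, whether or not $\pi=1/2$. So \eqref{eq:regret} is the regret itself. Combining it with \eqref{eq:R} proves the $\chi^2_1$ limit.

\emph{Step 4: lower bound.} Assume $\pi<1/2$, by symmetry. For a learned rule, put $T=\int\widehat t_1\,dP_{\theta_n}$ and $T_n=\{\min(T,1-T)-\pi\}/\epsilon$. Integrating against $P_{\theta_n(\vartheta)}$ instead changes $T$ by $O(n^{-1/2})=o(\epsilon)$. For fixed $N$ and $\vartheta$, \eqref{eq:jensen} and a Taylor expansion give
\[
\epsilon^{-2}L(\widehat t,\theta_n(\vartheta))\ge\min\{(T_n-\vartheta_3)^2/(2\pi\bar\pi),\,N\}-o(1),
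\]
with a deterministic remainder. Apply (T5) with \eqref{eq:lan}, and let $N\to\infty$. The resulting bound is $72/(\pi\bar\pi B_m)$. Each finite set of local parameters lies in the stated Kullback--Leibler neighborhood for large $M$. With \eqref{eq:R}, this proves the lower bound.

\emph{Step 5: dependence on $m$.} Let $k_j$ be the $j$th derivative of the binomial probability in the success probability, divided by the binomial probability. Given $X$, the likelihood ratios for shifts $s$ and $t$ of the success probability have inner product $(1+st/w_0)^m$. The $k_j$ are therefore orthogonal, with $\E[k_j^2\mid X]=(j!)^2\binom mjw_0^{-j}$. Both $H_1$ and $H_2$ lie in the span of $k_1,k_2$, and $H_3=w_0^3k_3+3w_0\psi''k_2+\psi'''k_1$. The $k_3$ term contributes $6m(m-1)(m-2)\E[w_0^3U^6]$ to $B_m$. The rest is nonnegative, and the choice $a=b=0$ shows that it is $O(m^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

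\begin{proof}
\emph{Upper bound.} We first show that
\begin{equation}\label{eq:inverse}
d(\theta,\theta')\le C\,\delta(\theta,\theta')/\diam(\theta)^{2K-1},\qquad\theta\in\Theta_\kappa,\ \theta'\in\Theta,
\end{equation}
whenever $\diam(\theta)>0$. Center both parameters at $\beta_1$ and divide by $\diam(\theta)$. The rescaled $\theta$ ranges over a compact set of configurations with distinct points. At each of them, $M_{\le2K-1}$ has injective differential and determines the configuration. By compactness, the rescaled parameter distance is at most $C$ times the rescaled moment distance whenever the latter is below a fixed constant. This gives \eqref{eq:inverse} in that case. Otherwise the right side of \eqref{eq:inverse} is bounded below, and the claim holds because $d$ is bounded.

By Pinsker's inequality and Lemma~\ref{lem:label}, the fitted posterior mode has excess risk at most $Cd(\widehat\theta,\theta)$. Likewise, a single cluster has excess risk at most $C(R_m^*)^{1/2}\le C\diam(\theta)$.

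Put $s_n=n^{-1/(4K)}$ and $\widehat\delta=\delta(\widehat\theta,\theta)$. By \eqref{eq:mle}, the event $\widehat\delta>cs_n^2$ has probability $O(s_n^{4K-4})=O(s_n)$. Work on its complement with $c$ small. The squared diameter is comparable to the trace of the covariance of $G_\theta$, and the true and fitted traces differ by $O(\widehat\delta)$. If a single cluster is returned, then $\diam(\theta)\le Cs_n$. Otherwise $\diam(\theta)\ge c's_n$, and \eqref{eq:inverse} bounds the excess risk by $C\widehat\delta s_n^{1-2K}$. Its expectation is $O(s_n)$.

\emph{Lower bound.} Take equally spaced collinear points, ordered along the line. Choose weights above $\varepsilon$ such that $\pi_1=\pi_K$ and all other weights are smaller. Let $\gamma_s$ be the curve in \eqref{eq:flex} with $k=K$. Let $\theta$ and $\theta'$ correspond to $\gamma_0$ and $\gamma_{M\rho}$ at scale $\rho=s_n$, where $M$ is a constant. Both lie in $\Theta_\kappa$ for large $n$. Since $\delta(\theta,\theta')=O(\rho^{2K})$, the sample laws have bounded divergence.

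On $\cW_0$, the log-odds of label $1$ against label $K$ under $\theta$ and $\theta'$ are, respectively,
\[
\rho\zeta+O(\rho^2)\quad\text{and}\quad\rho\{\zeta+M(\dot\pi_1-\dot\pi_K)/\pi_1\}+O(\rho^2),
\]
where $\zeta=(v_1-v_K)^\top x\,\{y-m\psi(x^\top\beta_0)\}$. All other labels are less probable by a fixed margin. The function $\zeta$ is bounded on $\cW_0$. For large $M$, label $1$ therefore leads by at least $c\rho$ on all of $\cW_0$ under $\theta'$. The sets $A_\pm=\{\pm\zeta\ge c\}\cap\cW_0$ have positive measure for small $c$. Under $\theta$, labels $1$ and $K$ lead by a multiple of $\rho$ on $A_+$ and $A_-$, respectively.

Given a classifier $g$, let $j$ be the output that its best permutation under $\theta'$ sends to label $1$. Under $\theta$, the output $j$ is sent to a label that is suboptimal on at least one of $A_\pm$, say $A$. On $A$, the classifier loses a multiple of $\rho$ under $\theta'$ where $g\ne j$, and under $\theta$ where $g=j$. Hence $\mathcal E(g,\theta)+\mathcal E(g,\theta')\ge c\rho$ for every $g$, and (T4) completes the proof.
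\end{proof}

\section{Proofs for Section~\ref{sec:inference}}

\subsection{Proof of Theorem~\ref{thm:certificate}}

\begin{proof}
Given the first half of the sample, $\exp\{\ell'(\widetilde\theta)-\ell'(\theta)\}$ has mean one under $\theta$. Markov's inequality gives $\Pr_\theta(\theta\notin\mathcal C)\le\alpha$, which proves validity.

Under $\theta_\rho$, apply \eqref{eq:lik} to the second half at $\widetilde\theta$ and at any $\theta\in\mathcal C$. With Lemma~\ref{lem:kl}, this gives
\[
\sup_{\theta\in\mathcal C}n\,\delta(\theta,\theta_\rho)^2\le C\{A_n^2+n\,\delta(\widetilde\theta,\theta_\rho)^2+\log(1/\alpha)\}.
\]
The right side has bounded mean. Except with probability $C/\{n\omega(a,\rho)^2\}$, every $\theta\in\mathcal C$ therefore satisfies $d(\theta,\theta_\rho)<a\rho$. This includes $\widetilde\theta$. For small $a$, Lemma~\ref{lem:label} then gives $L(\tau_{\widetilde\theta},\theta)\le Ca^2\rho^2\le\eta R_m^*(\theta)$ on $\mathcal C$, and the procedure reports.

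For the converse, recall that every rule violates $L\le\eta_0R_m^*$ at $\theta_\rho$ or at $\theta'_\rho$. Under $\theta_\rho$, a valid procedure reports a rule of the first kind with probability at most $\alpha$. By validity at $\theta'_\rho$ and (T4), it reports one of the second kind with probability at most $\alpha+C(nR^\nu)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rabic}}

\begin{proof}
Every fitted posterior is bounded away from zero and one on $\cW_0$. Hence $cn\le\widehat E\le n\log2$ with probability tending to one, uniformly in $\theta$.

\emph{Part (i).} Let $\sqrt n\lambda_n\to\infty$ and take any sequence of parameters. Along a subsequence, $n\diam(\theta)^8$ either is bounded or diverges. In the first case, \eqref{eq:mle} gives $\Lambda_n=O_p(\sqrt n)=o_p(n\lambda_n)$, so $\Pr(\widehat K=2)\to0$. In the second case, Lemma~\ref{lem:label} and \eqref{eq:inverse} give
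\[
L(\tau_{\widehat\theta},\theta)/R_m^*(\theta)\le C\,\delta(\widehat\theta,\theta)^2/\diam(\theta)^8=o_p(1).
\]
This proves sufficiency.

Suppose that $\sqrt n\lambda_n$ is bounded along a subsequence. Take $\theta_n$ as in Section~\ref{sec:two} with $\rho_n=Mn^{-1/8}$. By \eqref{eq:mle}, $\Lambda_n\ge cM^4\sqrt n$ with probability tending to one. For large $M$, it follows that $\Pr(\widehat K=2)\to1$. By Theorem~\ref{thm:constant}, $L/R_m^*$ converges to a positive multiple of $M^{-8}\chi_1^2$, which exceeds $\eta$ with positive probability. This proves necessity.

If $\sqrt n\lambda_n\to0$, use $M=M_n\to0$ with $M_n^4\gg\sqrt n\lambda_n+n^{-1/8}$. We still have $n\rho_n^6\to\infty$ and $\Pr(\widehat K=2)\to1$, and now $L/R_m^*\to\infty$ in probability.

\emph{Part (ii).} Along a subsequence, either $D_m^*=o(\lambda_n)$ or $D_m^*\ge c\lambda_n$. In the first case, $\Lambda_n=o_p(n\lambda_n)$ and $\Pr(\widehat K=2)\to0$. In the second case, $n\rho_n^8\to\infty$, so $d(\widehat\theta,\theta_n)=o_p(1)$ by \eqref{eq:inverse}. After relabeling, the fitted log-odds are $\log(\pi/\bar\pi)+o_p(1)F$. Binary entropy is Lipschitz in the log-odds, so $\widehat E/n\to h(\pi)$ in probability. Also $\Lambda_n/(nD_m^*)\to1$ in probability by \eqref{eq:mle}, and $\log n=o(n\lambda_n)$. The ratio of the two sides of the selection inequality is therefore $b_n\{1+o_p(1)\}$.
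\end{proof}

\section{Proof of Proposition~\ref{prop:gauss}}

\begin{proof}
We check each place where the binomial form was used. Take $\cW_0=\cB$ with Lebesgue measure, and $F(w)=Ce^{C\|w\|}$. The envelope bounds, the bound $f_\theta\le1$ and the lower bounds on $\cW_0$ all hold uniformly in $\theta$.

In Lemma~\ref{lem:kl}, use the compactness argument. The convolution of the limit functional with the Gaussian density is analytic and vanishes on $\cB$, hence everywhere. Taking Fourier transforms shows that the functional is zero, which is the required contradiction.

In Lemma~\ref{lem:label}, $\KL(P_\beta\|P_{\beta'})=\|\beta-\beta'\|^2/2$. The log-odds are affine in $w$ with slope $\beta_k-\beta_l$, which gives \eqref{eq:contrast}.

In Theorem~\ref{thm:constant}, the three terms of $s_\vartheta$ become Hermite polynomials of degrees one, two and three in $W-\beta_0$. They are orthogonal, so $B_m$ becomes $6\|u\|^6$. The score $UH_1$ becomes $u^\top(W-\beta_0)$, whose variance is $\|u\|^2$.

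In Theorem~\ref{thm:hard}, $\zeta=(v_1-v_K)^\top(w-\beta_0)$. It is bounded on $\cB$ and takes both signs there, because $\beta_0$ is an interior point. All other steps are unchanged.
\end{proof}

\end{document}
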